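# An Interlacing Proof of a Degree Condition for Optimal Single Leaders in Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider leader-follower consensus with one leader on a connected, undirected, unweighted graph. Pirani, Moradi Shahrivar, Fidan and Sundaram showed that a node $v_k$ simultaneously optimizes the $\mathcal H_2$ disorder, the $\mathcal H_\infty$ disorder and the delay threshold if its degree satisfies $x_{\min}^2d_k\ge 2d_i$ for all $i\ne k$. Here $x_{\min}$ is the smallest entry of a nonnegative eigenvector for the smallest eigenvalue of the Laplacian grounded at $v_k$, scaled to have largest entry $1$. We give a short proof that needs only the weaker condition $x_{\min}d_k\ge 2d_i$. The original analysis of effective resistances is replaced by one application of eigenvalue interlacing. A separate argument shows that $x_{\min}d_k\ge d_i$ suffices for the two disorders, and that the constant $1$ in this condition cannot be lowered.

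## I. Introduction

The ability of a consensus network to withstand noise and communication delays depends on where its leader is placed. This dependence is encoded in the grounded Laplacian matrix. The trace of its inverse determines the $\mathcal H_2$ norm of the system [2]. Its smallest eigenvalue determines the convergence rate and the $\mathcal H_\infty$ norm [1], [3], and its largest eigenvalue determines how much delay can be tolerated [1].

These objectives lead to different notions of centrality [4], [5], and a node that is best for one need not be best for another. Conditions for one leader to optimize both the $\mathcal H_2$ norm and the convergence rate were given in [6]. Pirani, Moradi Shahrivar, Fidan and Sundaram then proved that a node of sufficiently dominant degree optimizes all of the objectives [1, Theorem 10]. Most of their proof concerns the $\mathcal H_2$ norm, which they treat through resistance distances and the row sums of the inverse grounded Laplacian. We are not aware of a later simplification.

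In this paper we show that the $\mathcal H_2$ comparison follows from the $\mathcal H_\infty$ comparison. The spectra produced by two different leaders both interlace the Laplacian spectrum, so they are out of step by at most one position. A factor of two in the smallest eigenvalue pays for this shift. The resulting proof uses only the Rayleigh quotient, Gershgorin's theorem and Cauchy's interlacing theorem. Interlacing is a familiar tool for grounded Laplacians, and [1, Section VI] uses it to estimate the $\mathcal H_2$ norm in random graphs. Our contribution is to use it to compare two leaders in an arbitrary connected graph.

Section II fixes notation and Section III states the problem. Section IV proves two spectral lemmas, from which Section V deduces the theorem. Section VI concludes.

## II. Notation

Throughout, $\mathcal G=\{\mathcal V,\mathcal E\}$ is a connected simple undirected graph with nodes $v_1,\dots,v_n$, where $n\ge2$. Node $v_i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The Laplacian is $L=D-A$, where $D$ and $A$ are the degree and adjacency matrices. Deleting row and column $i$ of $L$ gives the *grounded Laplacian* $L_{gi}$. We write $\mathbf 1$ for the all-ones vector and list the eigenvalues of a real symmetric matrix as $\lambda_1\le\lambda_2\le\cdots$.

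Since the rows of $L$ sum to zero, $L_{gi}\mathbf 1$ is the indicator vector of $\mathcal N_i$. Also, with the convention $z_i=0$, the form $z^TL_{gi}z$ is the sum of $(z_j-z_l)^2$ over the edges $\{v_j,v_l\}$. It is positive definite by connectivity, and it does not increase when $z$ is replaced by $|z|$. Hence $\lambda_1(L_{gi})$ has a nonnegative eigenvector.

For the candidate leader $v_k$, we let $\mathbf x$ be any nonnegative eigenvector for $\lambda_1(L_{gk})$ with largest entry $1$. Its smallest entry is $x_{\min}\in[0,1]$.

## III. Problem Statement

Suppose the leader $v_i$ holds its state constant while the other agents run the standard consensus protocol. Their deviations $e(t)$ from the leader obey $\dot e(t)=-L_{gi}e(t)+w(t)$ under a disturbance $w$, and $\dot e(t)=-L_{gi}e(t-\tau)$ under a delay $\tau$. Following [1], the *$\mathcal H_2$ disorder*, *$\mathcal H_\infty$ disorder* and *delay threshold* of this leader are defined, respectively, as

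$$
\frac12\operatorname{trace}(L_{gi}^{-1}),\qquad \frac1{\lambda_1(L_{gi})},\qquad \frac{\pi}{2\lambda_{n-1}(L_{gi})}.
$$

The *convergence rate* is $\lambda_1(L_{gi})$. Theorem 10 of [1] states that, among all single leaders, $v_k$ minimizes both disorders and maximizes the convergence rate and the delay threshold, provided that

$$
d_k\ge \frac{2d_i}{x_{\min}^2}\qquad\text{for all } i\ne k. \tag{1}
$$

We will prove this with $x_{\min}$ in place of $x_{\min}^2$.

## IV. On the Spectra of Grounded Laplacians with One Leader

### A. Extreme Eigenvalues

The following bounds are known. The first pair and its proof are due to Pirani and Sundaram [3, Theorem 1], and the second pair is a coarse form of [1, Theorem 3].

**Lemma 1.** *For every node $v_k$,*

$$
\frac{x_{\min}d_k}{n-1}\le\lambda_1(L_{gk})\le\frac{d_k}{n-1},
\qquad
\max_{j\ne k}d_j\le\lambda_{n-1}(L_{gk})\le2\max_{j\ne k}d_j .
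$$

*Proof.* Summing the entries of the eigenvector equation gives

$$
(n-1)\lambda_1(L_{gk})\ge\lambda_1(L_{gk})\,\mathbf 1^T\mathbf x=\mathbf 1^TL_{gk}\mathbf x=\sum_{v_j\in\mathcal N_k}x_j\ge x_{\min}d_k .
$$

The second and third inequalities hold because $d_k/(n-1)$ and $d_j$ are the Rayleigh quotients of $\mathbf 1$ and of the $j$-th coordinate vector. The fourth follows from Gershgorin's theorem, since the absolute values in row $j$ sum to at most $2d_j$. ∎

### B. Trace of the Inverse

Cauchy's interlacing theorem [7, Section 4.3] says that if $M'$ is an $(n-1)\times(n-1)$ principal submatrix of a real symmetric $n\times n$ matrix $M$, then $\lambda_j(M)\le\lambda_j(M')\le\lambda_{j+1}(M)$ for $1\le j\le n-1$. It has the following consequence.

**Lemma 2.** *If $n\ge3$ and $\lambda_1(L_{gk})\ge2\lambda_1(L_{gi})$, then $\operatorname{trace}(L_{gk}^{-1})<\operatorname{trace}(L_{gi}^{-1})$.*

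*Proof.* Put $a_j=\lambda_j(L_{gk})$ and $b_j=\lambda_j(L_{gi})$. By assumption $a_2\ge a_1\ge2b_1$, and by interlacing $a_{j+1}\ge\lambda_{j+1}(L)\ge b_j$ for $j\le n-2$. Therefore

$$
\operatorname{trace}(L_{gk}^{-1})=\Big(\frac1{a_1}+\frac1{a_2}\Big)+\sum_{j=2}^{n-2}\frac1{a_{j+1}}
\le\frac1{b_1}+\sum_{j=2}^{n-2}\frac1{b_j}<\operatorname{trace}(L_{gi}^{-1}).\qquad∎
$$

## V. Application to Leader Selection

### A. A Sufficient Condition for One Leader to Optimize All Objectives

**Theorem 1.** *Let $\mathcal G$ be a connected graph as in Section II, and suppose that node $v_k$ satisfies*

$$
x_{\min}d_k\ge2d_i\qquad\text{for all } i\ne k. \tag{2}
$$

*Then, among all single leaders, $v_k$ is the unique minimizer of the $\mathcal H_2$ and $\mathcal H_\infty$ disorders, the unique maximizer of the convergence rate, and a maximizer of the delay threshold. Since $x_{\min}\le1$, this holds in particular under (1).*

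*Proof.* Condition (2) forces $d_k\ge2$, so $n\ge3$. Fix $i\ne k$. Lemma 1, applied to $v_k$ and to $v_i$, gives

$$
\lambda_1(L_{gk})\ge\frac{x_{\min}d_k}{n-1}\ge\frac{2d_i}{n-1}\ge2\lambda_1(L_{gi}).
$$

This settles the convergence rate, the $\mathcal H_\infty$ disorder and, by Lemma 2, the $\mathcal H_2$ disorder. For the delay threshold, Lemma 1 and (2) give

$$
\lambda_{n-1}(L_{gk})\le2\max_{j\ne k}d_j\le d_k\le\lambda_{n-1}(L_{gi}).\qquad∎
$$

**Remark 1.** The proof in [1] also uses the first pair of bounds in Lemma 1. For the $\mathcal H_2$ disorder it needs three further ingredients:

- resistance-distance formulas that convert one grounding into another;
- an inequality from [5] between the row sums and the spectral radius of $L_{gk}^{-1}$;
- a lower bound on resistance distance in terms of degrees.

Lemma 2 replaces all three. The row-sum inequality is the source of the second factor of $x_{\min}$ in (1), which explains why that factor disappears. Our delay comparison is that of [1, Lemma 3], with Gershgorin's theorem in place of the incidence-matrix bound used there.

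The next example shows that (2) is strictly weaker than (1). We use the fact that a positive eigenvector of $L_{gk}$ must belong to $\lambda_1(L_{gk})$, since it cannot be orthogonal to $\mathbf x$.

**Example 1.** Join $v_k$ to every second node of a cycle of length $2r$, where $r\ge2$. Then $d_k=r$, and the cycle nodes have degrees $2$ and $3$. Give these nodes the values $1$ and $y$, respectively. The eigenvector equations for $L_{gk}$ become $2-2y=\lambda$ and $3y-2=\lambda y$, whose positive solution gives $x_{\min}=y=(\sqrt{17}-1)/4\approx0.781$. Thus (1) requires $r\ge10$, while (2) requires only $r\ge8$.

### B. The Best Constant for Network Disorder

This subsection is not needed for Theorem 1. It shows that a somewhat longer argument removes the factor $2$ for the two disorders. Identity (3) below is a form of the standard relation between total resistance and the pseudoinverse $L^\dagger$ (see, e.g., [8, Eq. (7)]). The lower bound on $q_i$ in (4) is equivalent to the known bound $L^\dagger_{ii}\ge(1-1/n)^2/d_i$ [9].

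**Proposition 1.** *If $x_{\min}d_k\ge d_i$, then neither disorder of $v_k$ exceeds the corresponding disorder of $v_i$. Both are strictly smaller if $x_{\min}d_k>d_i$. On the other hand, for every $c<1$ there is a connected graph in which $x_{\min}d_k\ge c\,d_i$ for all $i\neq k$, yet $v_k$ minimizes neither disorder.*

*Proof.* Let $M_j$ be $L_{gj}^{-1}$ with a zero row and column inserted at position $j$, and let $P=I-\frac1n\mathbf 1\mathbf 1^T=L^\dagger L$. The matrix $LM_j$ agrees with $I$ outside row $j$, and its columns sum to zero. Hence $LM_j=I-\mathbf e_j\mathbf 1^T$, where $\mathbf e_j$ is the $j$-th coordinate vector. Multiplying by $L^\dagger$ on the left and by $P$ on the right gives $PM_jP=L^\dagger$. Taking traces,

$$
\operatorname{trace}(L_{gj}^{-1})=\operatorname{trace}(L^\dagger)+\frac{n-1}{n}\,q_j,
\qquad q_j:=\frac{\mathbf 1^TL_{gj}^{-1}\mathbf 1}{n-1}. \tag{3}
$$

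The Cauchy–Schwarz inequality gives $(n-1)^2\le(\mathbf 1^TL_{gi}\mathbf 1)(\mathbf 1^TL_{gi}^{-1}\mathbf 1)=d_i(n-1)q_i$. Since $q_j$ is a Rayleigh quotient of $L_{gj}^{-1}$, Lemma 1 now yields

$$
q_k\le\frac1{\lambda_1(L_{gk})}\le\frac{n-1}{x_{\min}d_k}\le\frac{n-1}{d_i}\le q_i\le\frac1{\lambda_1(L_{gi})}. \tag{4}
$$

Together, (3) and (4) prove both comparisons and their strict versions.

For the last claim, delete one edge $\{v_k,v_l\}$ from the complete graph on $n\ge4$ nodes. Give $v_l$ the value $1$ and the other followers the value $y$. The eigenvector equations for $L_{gk}$ are $(n-2)(1-y)=\lambda$ and $2y-1=\lambda y$. By the intermediate value theorem they have a solution with $0<y<1$, and then $\lambda=2-1/y<1$. So for all $i\ne k$,

$$
x_{\min}d_k=(n-2)y=n-2-\lambda>n-3\ge\frac{n-3}{n-1}\,d_i ,
$$

and the last factor exceeds $c$ for large $n$. However, a node $v_i$ of degree $n-1>d_k$ has $L_{gi}\mathbf 1=\mathbf 1$, so its own eigenvector has smallest entry $1$. By the first part, with the roles of $v_i$ and $v_k$ exchanged, both of its disorders are strictly smaller than those of $v_k$. ∎

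**Remark 2.** The delay comparison in Theorem 1 uses only that $d_k\ge2d_i$ for all $i\ne k$. Hence $v_k$ is an optimal single leader for all of the objectives whenever $x_{\min}>0$ and $d_k\ge\max\{2,1/x_{\min}\}\,d_i$ for all $i\ne k$. In Example 1 this holds for $r\ge6$.

## VI. Summary and Conclusions

By interlacing, a leader whose convergence rate is at least twice that of another also has smaller $\mathcal H_2$ disorder. This reduces the simultaneous optimality theorem of [1] to elementary bounds on two extreme eigenvalues, and weakens its hypothesis from (1) to (2). For the two disorders, we also found the best constant in a condition of the form $x_{\min}d_k\ge c\,d_i$. These results concern single leaders in undirected graphs. It would be useful to have similarly simple conditions for sets of leaders and for directed networks.
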